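\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{The Communication Cost of \\ Feasible Set Privacy on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In distributed optimization with feasible set privacy, $N$ agents hold subsets of a $K$-point alphabet. A leader must learn the minimizers of a public objective over the intersection, and nothing else may be revealed to anyone. We prove converses for this problem on a ring, for zero-error, perfectly private schemes with any number of rounds. First, consider the one-directional ring of Meel and Ulukus, in which agents have non-colluding replicated databases. For fixed $K$ and fixed message lengths, all but a bounded number of hops must carry at least $2(K-1)$ bits, whatever the objective and the number of databases. One round with two databases achieves $2K$ bits per hop, or $2(K-1)$ if the worst point is unique. Second, without replication, the optimal cost is $\Theta(NK\log N)$ bits whenever the objective takes a bounded number of values or $K\le N^{1-\epsilon}$. This includes private set intersection and the AND of $N$ bits, and extends to a fixed number $t$ of colluding agents on rings of width $t$. Third, if every agent may learn the solution while the scheme runs, then $O(N(K+\log N))$ expected bits suffice, for fixed $t$ and without replication, on every $(t+1)$-connected network with $N>2t$.
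\end{abstract}

\section{Introduction}\label{sec:intro}
Meel and Ulukus \cite{MU} introduced distributed optimization with feasible set privacy (DOFSP). Each of $N$ agents has a private feasible set in an alphabet of size $K$. One of them, the leader, wants the best points that are feasible for everybody. The leader may learn only this solution set, and the other participants may learn nothing from the exchange. With a constant objective, this is multi-party private set intersection (PSI) \cite{WBU2,WBUN}.

In the ring setup of \cite{MU}, every non-leader stores its set in at least two databases that do not collude, and two shares of the running intersection travel around the ring side by side. This costs up to $2NK$ symbols, from a field that grows with the number of ties in the objective. The scheme gains nothing from a third database. In contrast, $d$ databases reduce the download overhead to $d/(d-1)$ in symmetric private information retrieval and two-party PSI \cite{SJ,WBU2}, and extra servers also help in homomorphic secret sharing \cite{FIKW}. No converse is given in \cite{MU}, which lists other topologies and colluding agents as open directions. Two basic questions therefore remain. Can more databases reduce the factor of two on the ring? What is the cost if an agent cannot be split into databases that keep secrets from each other?

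Known results do not answer these questions. Private computation is feasible with an honest majority \cite{BGW}, and its dependence on the network is studied in \cite{BJLM,PY}. Lower bounds are known for three parties \cite{DPP}, for the number of messages needed to compute AND \cite{DNOR}, and for networks without privacy \cite{CRR}. The unbounded privacy overhead proved in \cite{DLN} needs a growing number of corruptions. The closest result is that of Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP}. They show that the OR of $N$ bits needs $(1-o(1))N\log N$ bits in the private simultaneous messages model of \cite{FKN}, where the parties share randomness and each sends a single message to a referee. Our lower bound for the unreplicated ring has the same order for one bit. It concerns a different model, allows unlimited interaction, and also holds per element when $K$ instances are solved together. We know of no earlier superlinear lower bound for privately computing AND on a ring.

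Our contributions are the following. All of them concern zero error and perfect privacy against honest but curious participants.
\begin{itemize}
\item For fixed $K$, we determine the cost of the replicated one-directional ring up to an additive constant when the objective has a unique worst point. For other objectives, we determine it asymptotically to within two bits per agent. On a long ring, no number of databases or rounds removes the factor of two.
\item We show that the unreplicated ring costs $\Theta(NK\log N)$ bits if the objective takes a bounded number of values, as in the model of \cite{MU} with a fixed range, or if $K\le N^{1-\epsilon}$. Without privacy, $NK$ bits suffice. In these regimes, a second database is therefore worth a factor of $\Theta(\log N)$.
\item We show that this logarithm is the price of hiding the solution from the non-leaders. If they may learn it, then $O(N(K+\log N))$ expected bits suffice against a fixed number $t$ of colluding agents, on every $(t+1)$-connected network with $N>2t$.
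\end{itemize}

Both converses account for the information that a ring must forget. When several agents exclude the same point, the messages must either keep a record of these exclusions or erase it. A single masked stream can hardly erase anything, and its record grows to order $\log N$ bits per point. Parallel streams can erase, but we show that they then lose at least two bits per point. This viewpoint is borrowed from Landauer \cite{Landauer}. We also use the standard cut-and-paste property of protocols \cite{KN}, and a Ramsey argument in the spirit of \cite{BS}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:results} states the results. Sections~\ref{sec:rep}, \ref{sec:single} and \ref{sec:public} prove the three theorems, and Section~\ref{sec:conc} lists what remains open.

{\bf Notations:} We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $L_{a:b}=(L_a,\ldots,L_b)$. Logarithms are in base $2$, $h$ is the binary entropy function, and $\circ$ is the entrywise product. Constants in $O_t(\cdot)$ depend only on $t$. Connectivity always means vertex connectivity.

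\section{Problem Formulation}\label{sec:form}
\subsection{General Problem Setting}
Agent $E_i$, $i\in[N]$, holds a set $\cP_i\subseteq[K]$ with incidence vector $X_i$, where $N\ge3$ and $K\ge2$. The leader is $E_1$. The intersection $\cP=\bigcap_i\cP_i$ is promised to be non-empty. The objective $f$ is public, and the points are numbered so that $f(1)\le\cdots\le f(K)$. A \emph{level} is a maximal set of points with the same value, and $\mu$ is the size of the largest level. The solution set $\cP^*$ consists of the minimizers of $f$ on $\cP$. Unlike \cite{MU}, we do not announce the sizes $|\cP_i|$. The DOFSP ring scheme of \cite{MU} does not use them.

Unless stated otherwise, a scheme is a finite sequence of transmissions whose senders, receivers and lengths are fixed in advance. Each message is a function of the sender's set, coins and previously received messages. We take this function to be defined for all received strings. The coins of different agents are independent. The \emph{cost} is the total number of bits sent, and the leader must output $\cP^*$ with probability one. The \emph{view} of a participant consists of its set, its coins and the transcripts on its links.

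\begin{definition}[Privacy]\label{def:priv}
A scheme is private against a coalition without the leader if the law of the coalition's view depends only on the coalition's own sets. It is private against a coalition containing the leader if this law depends only on the coalition's own sets and $\cP^*$.
\end{definition}

These are the two privacy constraints of \cite{MU}, written without a prior on the sets.

\subsection{Replicated Ring Setup}
This is the ring of \cite{MU}. Each non-leader $E_i$ has $d\ge2$ databases, which share $\cP_i$ and the coins of $E_i$. The leader sends to the databases of $E_2$, database $j$ of $E_i$ sends to database $j$ of $E_{i+1}$, and the databases of $E_N$ send to the leader. Messages may go around the ring any number of times. Privacy is required against the leader and against each single database. The minimum cost is denoted by $C_{rep}$.

\subsection{Unreplicated Network Setup}
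Here, the agents are the vertices of a graph whose edges are two-way private links. A scheme is \emph{$t$-private} if it is private against every coalition of at most $t$ agents. In the \emph{ring of width $t$}, the agents sit on a circle, and each is linked to the $t$ nearest agents on either side. This graph is $2t$-connected for $N>2t$, and width $1$ gives the ordinary ring.

A \emph{cyclic $t$-partition} of a network divides the agents into groups $V_1,\ldots,V_n$ such that $E_1\in V_1$, $|V_i|\le t$ for $i\ge2$, and every link lies inside a group or joins two cyclically consecutive groups. The ring of width $t$ has one with $n=\lfloor N/t\rfloor$.

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:rep}
For every $K$, there is a constant $M(K)$ such that, for all $N$, $d\ge2$ and $f$,
\begin{align}
2(K-1)\big(N-M(K)\big)\le C_{rep}\le 2KN .
\end{align}
If $f(K-1)<f(K)$, the upper bound improves to $2(K-1)N$, and hence $C_{rep}/N\to2(K-1)$ as $N\to\infty$. The upper bounds use two databases and one round.
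\end{theorem}

Theorem~\ref{thm:rep} is proved in Section~\ref{sec:rep}. The constant $M(K)$ comes from a compactness argument, so the converse is a statement about long rings.

\begin{theorem}\label{thm:single}
Every $(t+1)$-connected network with $N>2t$ has a $t$-private scheme of cost $O_t(NK\log N)$. Conversely, let $0<\epsilon<1$, and suppose that the network has a cyclic $t$-partition into $n\ge n_0(\epsilon)$ groups. Then every $t$-private scheme costs at least
\begin{align}\label{eq:lb}
\frac{\epsilon}{104}\,n\,k\log n,\qquad\text{where}\quad k=\max\Big\{\mu-1,\ \min\big\{K-1,\lfloor n^{1-\epsilon}\rfloor\big\}\Big\}.
\end{align}
\end{theorem}

Theorem~\ref{thm:single} is proved in Section~\ref{sec:single}. The threshold $n_0$ does not depend on $K$. If $f$ takes at most $\tau$ values, then $k\ge\mu/2\ge K/(2\tau)$, which gives the following.

\begin{corollary}\label{cor}
Fix $t$, $\tau$ and $\epsilon$. If $f$ takes at most $\tau$ values, or if $K\le N^{1-\epsilon}$, then the optimal cost of $t$-private DOFSP on the ring of width $t$ is $\Theta(NK\log N)$.
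\end{corollary}

The case $\tau=1$ is PSI. The lower bound also covers the AND of $N$ bits: take $K=2$, and note that the proof uses only sets that contain the point $2$.

For the last result, call a scheme \emph{$t$-private with a public solution} if, for every coalition of at most $t$ agents, the law of its view depends only on its own sets and $\cP^*$. In this case, we let the schedule depend on bits announced to all agents, and we measure the expected cost.

\begin{theorem}\label{thm:public}
For every $f$, every $(t+1)$-connected network with $N>2t$ has a zero-error scheme that is $t$-private with a public solution and whose expected cost on each input is
\begin{align}
O_t\big(N(\rho+\log N)\big),
\end{align}
where $\rho\le K$ is the number of points whose value is at most the optimal value.
\end{theorem}

Theorem~\ref{thm:public} is proved in Section~\ref{sec:public}. Remark~\ref{rem:var} shows that passing to expected cost does not by itself avoid \eqref{eq:lb}.

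\section{The Case of Replicated Databases}\label{sec:rep}
\subsection{Scheme Description}
We run the share-passing procedure of \cite{MU} once, over $\mathbb{F}_2$. The last agent then applies a randomized encoding, in the sense of \cite{IK}, that hides all suboptimal levels.

The leader draws a uniform $S_1\in\mathbb{F}_2^K$ and sends $Q_{1,1}=S_1$ and $Q_{1,2}=S_1+X_1$. Each other agent $E_i$ has a uniform $S_i\in\mathbb{F}_2^K$. For $i\in[2:N-1]$, its database $j\in\{1,2\}$ sends
\begin{align}
Q_{i,j}=Q_{i-1,j}\circ X_i+S_i .
\end{align}
Agent $E_N$ also has a random $K\times K$ matrix $U$. Its diagonal entries are $1$, its entries $U_{xy}$ with $f(x)>f(y)$ are independent and uniform, and its other entries are $0$. The answers are
\begin{align}
A_j=U\,(Q_{N-1,j}\circ X_N)+S_N,\qquad j\in\{1,2\}.
\end{align}
By induction, $Q_{i,1}+Q_{i,2}=X_1\circ\cdots\circ X_i$. Hence, $A_1+A_2=UX_\cap$, where $X_\cap$ is the incidence vector of $\cP$. This vector is zero on the levels better than the optimum and agrees with $X_\cap$ on the optimal level. The leader reads $\cP^*$ from its first non-zero level.

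\begin{example}
Let $f$ have the values $(1,2,2,3)$ and let $\cP=\{3,4\}$. Then $UX_\cap=(0,0,1,1+U_{43})$. The leader obtains $\cP^*=\{3\}$, and the status of the point $4$ is masked.
\end{example}

\paragraph{Proof of Privacy:} Each database receives one uniform vector, independent of its coins. For the leader, $A_1$ is uniform and independent of $(S_1,UX_\cap)$. Fix $y\in\cP^*$. Each coordinate $x$ of $UX_\cap$ with $f(x)>f(y)$ is masked by its own uniform bit $U_{xy}$. Thus, the law of $UX_\cap$ depends only on $\cP^*$.

\paragraph{Communication Cost:} There are $N$ hops of $2K$ bits each. If $f(K-1)<f(K)$, we omit coordinate $K$, and the leader outputs $\{K\}$ when $A_1+A_2=0$.

\subsection{Converse: The Limit of a Long Ring}
For $i\in[2:N-1]$, let $C_i=(C_i^1,\ldots,C_i^d)$ be the complete transcript of the hop from $E_i$ to $E_{i+1}$. We call the index $j$ a \emph{lane}. A hop is \emph{cheap} if it carries fewer than $2(K-1)$ bits. It suffices to bound the number of cheap hops by a function of $K$.

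We use only the sets $[k+1:K]$, $k\in[0:K-1]$, and refer to such a set as the \emph{letter} $k$. Every assignment of letters satisfies the promise. Two facts follow from the model.
\begin{enumerate}
\item[(F1)] The law of $C_i^j$ is the same for all assignments. Indeed, privacy against its sender shows that it depends only on $\cP_i$, and privacy against its receiver shows that it depends only on $\cP_{i+1}$.
\item[(F2)] For $a<b$, we have $C_b=F(C_a)$, where the map $F$ acts on each lane separately and is determined by the sets and coins of $E_{a+1},\ldots,E_b$.
\end{enumerate}
With several rounds, $F$ need not be independent of $C_a$.

Let $\cA=\cA^1\times\cdots\times\cA^r$ be a finite set, with a law $\pi^j$ on each $\cA^j$. Let $\Sigma$ be the semigroup of coordinatewise maps $F=(F^1,\ldots,F^r)$ of $\cA$ under composition. For laws $\nu,\nu'$ on $\Sigma$, let $\nu\nu'$ be the law of $FF'$ for independent $F\sim\nu$ and $F'\sim\nu'$.

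\begin{definition}
A law $\nu$ on $\Sigma$ is \emph{stationary} if $F^j(s^j)\sim\pi^j$ for every $j$, where $F\sim\nu$ and $s^j\sim\pi^j$ are independent. It \emph{avoids} $\cG\subseteq\Sigma$ if there is a law $\alpha$ on $\cA$, with marginals $\pi^j$, such that
\begin{align}\label{eq:avoid}
F(s)\ne G(s)\qquad\text{for all } s\in\supp\alpha,\ F\in\supp\nu,\ G\in\cG .
\end{align}
\end{definition}

Both properties pass to limits of laws. For the second, take a convergent subsequence of the laws $\alpha$, and note that a point with positive mass in the limit eventually has positive mass.

Given laws $\kappa_0,\ldots,\kappa_{K-1}$ on $\Sigma$ and a non-empty word $w=w_1\cdots w_\ell$, put $\kappa_w=\kappa_{w_\ell}\cdots\kappa_{w_1}$. Let $\cG_k$ be the union of $\supp\kappa_w$ over the words $w$ that contain the letter $k$.

\begin{lemma}\label{lem:limit}
Fix $K$, and suppose that there are schemes with arbitrarily many cheap hops. Then there are $\cA$, $\pi^j$ and $\kappa_0,\ldots,\kappa_{K-1}$, with $\log|\cA|<2(K-1)$ and $\kappa_k\kappa_k=\kappa_k$, such that:
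\begin{enumerate}
\item[(i)] every $\kappa_w$ is stationary;
\item[(ii)] if $k\in[K-1]$ and all letters of $w$ are smaller than $k$, then $\kappa_w$ avoids $\cG_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Common alphabets.} A cheap hop uses fewer than $2K$ lanes. By the sunflower lemma \cite{ER}, we can mark arbitrarily many cheap hops so that each lane is used either at all marked hops or at no more than one. By the pigeonhole principle, we may assume that, after renumbering the lanes of the second kind, all marked hops have the same alphabet $\cA$. The map in (F2) between two marked hops then belongs to $\Sigma$, since it is constant on each renumbered lane. We pass to a sequence of schemes with the same $\cA$.

\emph{Homogeneity.} Color each pair of marked hops by the following data, rounded to a fine grid: the lane marginals at the first hop, and, for each $k$, the law of the map between the two hops when all intervening agents hold the letter $k$. Apply Ramsey's theorem with finer and finer grids, and pass to a convergent subsequence. We obtain a sequence of schemes with marked hops $p_0<\cdots<p_J$, where $J\to\infty$. Uniformly over $a<b$, the lane marginals at $p_a$ and $p_b$ tend to limits $\pi^j$, and the law of the map from $p_a$ to $p_b$ under the letter $k$ tends to a limit $\kappa_k$. Disjoint groups of agents have independent coins, so considering three marked hops gives $\kappa_k\kappa_k=\kappa_k$. Consequently, repeating a letter of $w$ in place does not change $\kappa_w$.

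\emph{Independence.} Fix a word $w$ of length $\ell$. Call the agents between two consecutive marked hops a segment, and divide the segments into $g=\lfloor J/\ell\rfloor$ consecutive windows of $\ell$ segments each. In every window, give the letter $w_i$ to all agents of the $i$th segment. Give a common letter to the remaining agents, including the leader. In case (ii), choose it to be $k-1$.

Let $Z_u$ be the transcript entering window $u$, and let $R_u$ be the coins of that window. The $R_u$ are independent, and $Z_u$ is a function of $(Z_1,R_{1:u-1})$. Therefore,
\begin{align}
\sum_{u=1}^g I(Z_u;R_u)\le\sum_{u=1}^g I(Z_1;R_u|R_{1:u-1})\le\log|\cA| .
\end{align}
In each scheme, choose a window with $I(Z_u;R_u)\le(\log|\cA|)/g$, which tends to $0$. Along a subsequence, the joint law of $Z_u$ and the map of this window tends to a product $\alpha\times\kappa_w$. By (F1), the lane marginals at both ends of the window tend to $\pi^j$. Thus, $\alpha$ has marginals $\pi^j$, and (i) holds.

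\emph{Cut and paste.} Since $\Sigma$ is finite, finitely many words suffice to cover $\cG_k$. By repeating letters, we may assume that these words and $w$ all have length $\ell$. Suppose that $F(s)=G(s)$ for some $s\in\supp\alpha$, $F\in\supp\kappa_w$ and $G\in\cG_k$. Far enough along the sequence, there is an execution in which the chosen window receives $s$ and has the map $F$. The window can also realize $G$, using suitable coins and a word that contains $k$.

Replace the sets and coins of this window accordingly. The window still sends $F(s)$ on receiving $s$, so the transcripts outside it remain consistent with all strategies. By induction on the transmissions, they are the transcripts of the new execution, and the leader's output is unchanged. However, $\cP=[k:K]$ and hence $k\in\cP^*$ in the first execution, whereas $k\notin\cP$ in the second. This contradiction proves (ii).
\end{proof}

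\subsection{Converse: Each Point Costs Two Bits}
We measure the information that the lanes retain under a law $\nu$ by
\begin{align}
\lambda(\nu)=\sum_{j=1}^r H\big(F^j(s^j)\,\big|\,F\big),\qquad F\sim\nu \text{ independent of } s^j\sim\pi^j .
\end{align}
Clearly, $0\le\lambda(\nu)\le\log|\cA|$.

\begin{lemma}\label{lem:two}
Let $\nu'$ be stationary, and let $\nu'\nu'=\nu\nu'=\nu'\nu=\nu'$. If $\nu$ avoids $\supp\nu'$, then $\lambda(\nu)\ge\lambda(\nu')+2$.
\end{lemma}

\begin{proof}
Put $\cS=\supp\nu'$. It is closed under multiplication on either side by elements of $\cS$ and of $\supp\nu$. We begin with facts that belong to the classical theory of idempotent measures \cite{HM}, and prove them directly.

Suppose that a vector-valued function $\Psi$ satisfies $\Psi(A)=\E_{G\sim\nu'}\Psi(AG)$ for all $A\in\cS$. For independent $A,G\sim\nu'$, we have $AG\sim\nu'$, and so
\begin{align}
\E\|\Psi(AG)-\Psi(A)\|^2=\E\|\Psi(AG)\|^2-\E\|\Psi(A)\|^2=0 .
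\end{align}
Hence, $\Psi(AG)=\Psi(A)$ for all $A,G\in\cS$. The same argument works for left multiplication. By stationarity, it applies when $\Psi(A)$ is the law of $A^j(s^j)$, with $s^j\sim\pi^j$. This gives
\begin{align}\label{eq:push}
(AG)^j(s^j)\ \text{and}\ A^j(s^j)\ \text{have the same law, for all fixed } A,G\in\cS .
\end{align}
Next, let $\Lambda(A,A')$ be the law of $AGA'$ for $G\sim\nu'$. Since $\nu'\nu'=\nu'$, the argument applies to each variable of $\Lambda$, and gives
\begin{align}\label{eq:lam}
\Lambda(AG,G'A')=\Lambda(A,G'A')=\Lambda(A,A')=\Lambda(AG,A')
\end{align}
for all $A,A',G,G'\in\cS$. Every $B\in\cS$ can be written as $AGA'$ with factors in $\cS$. Then $\Lambda(B,B)=\Lambda(A,A')$, so $\Lambda(B,B)$ gives positive mass to $B$.

We now construct a coupling. Let $\alpha$ be as in \eqref{eq:avoid}, and draw $s\sim\alpha$, $F\sim\nu$ and $B\sim\nu'$ independently. Given $(F,B)$, and independently of $s$, draw $(G_1,G_2)$ from $\nu'\times\nu'$ conditioned on
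\begin{align}\label{eq:event}
BFG_1G_2B=B .
\end{align}
For each fixed $G_1$, we have $FG_1\in\cS$. By \eqref{eq:lam}, the event \eqref{eq:event} then has probability $\Lambda(B,B)(B)>0$, whatever $G_1$ is. Thus, the conditioning is well defined, and $G_1$ still has law $\nu'$ given $(F,B)$. Put
\begin{align}
a=F(s),\qquad v=B(a),\qquad u=FG_1G_2(v).
\end{align}
By \eqref{eq:event}, $B(u)=v$. Since $FG_1G_2BF\in\cS$, condition \eqref{eq:avoid} gives $u\ne a$ with probability one.

Fix a lane $j$, and condition on $(F,B)$. Apply \eqref{eq:push} to $G_1$ and $G_2BF$, and then average over $(G_1,G_2)$. By stationarity, $(G_1G_2BF)^j(s^j)\sim\pi^j$. Hence, $u^j$ and $a^j$ have the same law. As $B^j(u^j)=B^j(a^j)=v^j$, they also have the same law given $v^j$. Moreover, given $v^j$, the value $u^j$ is a function of $(G_1,G_2)$, which is independent of $s$. Therefore, $a^j$ and $u^j$ are independent and identically distributed given $(F,B,v^j)$.

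Every probability vector $p$ satisfies $H(p)\ge2(1-\sum_xp_x^2)$. To see this, build $p$ from a point mass by repeatedly splitting an atom. Splitting a mass $q$ in proportions $\theta$ and $1-\theta$ adds $q\,h(\theta)\ge4q\theta(1-\theta)$ to the left side, and $4q^2\theta(1-\theta)$ to the right side. Since $BF\sim\nu'$, we conclude that
\begin{align}
\lambda(\nu)-\lambda(\nu')=\sum_j H(a^j|F,B,v^j)\ge2\sum_j\Prob(a^j\ne u^j)\ge2\,\Prob(a\ne u)=2 ,
\end{align}
as claimed.
\end{proof}

\paragraph{Completing the Proof of Theorem~\ref{thm:rep}:} Suppose that the number of cheap hops is unbounded, and apply Lemma~\ref{lem:limit}. Put $\nu_0=\kappa_0$. For $k\in[K-1]$, the closure of the set of powers of $\nu_{k-1}\kappa_k\nu_{k-1}$ is a compact semigroup, so it contains an idempotent $\nu_k$. Since $\nu_{k-1}$ is idempotent, $\nu_{k-1}\nu_k=\nu_k\nu_{k-1}=\nu_k$.

By induction, $\nu_k$ is a limit of laws $\kappa_w$ for words $w$ whose largest letter is $k$. It is therefore stationary and supported in $\cG_k$, while $\nu_{k-1}$ avoids $\cG_k$. Lemma~\ref{lem:two} gives $\lambda(\nu_{k-1})\ge\lambda(\nu_k)+2$ for every $k\in[K-1]$. Hence, $\log|\cA|\ge\lambda(\nu_0)\ge2(K-1)$, which is a contradiction. \qed

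\section{The Case of Unreplicated Agents}\label{sec:single}
We first illustrate where the logarithm comes from.

\begin{example}
Suppose that the agents on a ring want to know whether all of them hold one given point. Passing the running AND exposes it to the next agent. Passing a masked count of the objections is private, but takes about $\log N$ bits per link. One would like to merge all non-zero counts into a single value, but an agent who does not know the mask cannot tell which values to merge. The converse shows that neither interaction nor joint coding of many points removes this obstacle.
\end{example}

\subsection{Scheme Description}
We use two published results. First, every $(t+1)$-connected graph has a $(t+1)$-connected spanning subgraph with at most $(t+1)N$ edges \cite{NI}. Second, $2t+1$ parties with pairwise private links can evaluate a Boolean circuit of size $\sigma$, counting its inputs, with $O_t(\sigma)$ bits. The output goes to one party, and the view of any $t$ parties can be simulated exactly from their inputs and outputs \cite{BGW,AL}. The next lemma combines these with the standard edge masking for sums; see, e.g., \cite{GKC}.

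\begin{lemma}\label{lem:sum}
Let the network be $(t+1)$-connected with $N>2t$, and let $E_i$ hold an element $a_i$ of a finite abelian group. Suppose that addition, subtraction and a randomized function $g$ on the group have circuits of size at most $\sigma$. Then the leader can learn $g(\sum_ia_i)$ with $O_t(N\sigma)$ bits. The view of any $t$ agents can be simulated exactly from their own $a_i$, together with the output if they include the leader.
\end{lemma}

\begin{proof}
Work in the sparse subgraph, and fix a committee of $2t+1$ agents that includes the leader. On each edge, one endpoint sends a uniform mask to the other. The sender adds the mask to its value, and the receiver subtracts it. Each committee member also adds a private uniform pad. The resulting values are summed along a spanning tree toward the leader. The committee then privately evaluates the circuit that subtracts the pads from the total and applies $g$. The coins of $g$ are the XOR of coins supplied by the members. Each committee message is split into $t+1$ additive shares, which travel along internally disjoint paths. The cost is as stated.

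The graph remains connected when a coalition is removed. Hence, the masked values of the other agents are uniform subject to their sum. This sum is also uniform, because it includes the pad of a member outside the coalition. In the second stage, the coalition sees at most $t$ shares of any message between two members outside it. The rest of its view is supplied by the simulator for the circuit evaluation.
\end{proof}

For the upper bound in Theorem~\ref{thm:single}, take $a_i=\mathbf{1}-X_i\in\mathbb{Z}_{N+1}^K$, as in the counting schemes of \cite{FKN,WBUN}. The zero coordinates of the sum form $\cP$, and a circuit of size $O(K\log N)$ extracts $\cP^*$.

\subsection{Converse: Preliminaries}
Treat each group $V_i$ as one node. Let $C_i$ be the transcript between $V_i$ and $V_{i+1}$, with indices modulo $n$, and call it link $i$. The links $i\in[2:n-1]$ are \emph{inner}. We use only inputs in which every set contains the point $K$ and all agents of a non-leader group hold the same set. Privacy gives two facts.
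\begin{enumerate}
\item[(P1)] For $i\ge2$, the law of $(C_{i-1},C_i)$ depends only on the set of $V_i$.
\item[(P2)] The law of an inner link does not depend on the inputs, by (P1) at its two ends.
\end{enumerate}

Let $M_i(c_{i-1},c_i)$ be the probability that $V_i$, when fed the incoming messages recorded in $(c_{i-1},c_i)$, sends the outgoing messages recorded there. It depends only on the sets in $V_i$. Since the coins are independent,
\begin{align}\label{eq:product}
\Prob(C_{1:n}=c_{1:n})=\prod_{i=1}^nM_i(c_{i-1},c_i).
\end{align}
The next lemma says that one link of small entropy makes the whole ring nearly a Markov chain, however many rounds are used.

\begin{lemma}\label{lem:markov}
Fix the inputs, and list the links in cyclic order, starting anywhere, as $Z_0,\ldots,Z_{n-1}$, with $Z_n=Z_0$. Then
\begin{align}
\sum_{i=1}^{n-1}I(Z_{i+1};Z_{0:i-1}|Z_i)\le2H(Z_0).
\end{align}
\end{lemma}

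\begin{proof}
Renumber the factors in \eqref{eq:product} accordingly, and let $\pi$ be the law of $Z_0$. Without requiring $z_n=z_0$, define
\begin{align}
q(z_{0:n})=\pi(z_0)\,\pi(z_n)\prod_{i=1}^nM_i(z_{i-1},z_i).
\end{align}
For fixed $z_0$, $z_n$ and coins, at most one $z_{1:n-1}$ is consistent with all the strategies, by induction on the transmissions. Averaging over the coins shows that $q$ has total mass at most $1$. Its normalization $\bar q\ge q$ is the law of a Markov chain. By Gibbs' inequality,
\begin{align}
H(Z_{0:n})+2H(Z_0)=-\E\log q(Z_{0:n})\ge-\E\log\bar q(Z_{0:n})\ge H(Z_0)+\sum_{i=0}^{n-1}H(Z_{i+1}|Z_i).
\end{align}
Expanding $H(Z_{0:n})$ by the chain rule proves the claim.
\end{proof}

\subsection{Converse: The Main Argument}
Let $\mathcal{H}$ be the sum of the entropies of the inner links. By (P2), it does not depend on the inputs, and it is at most the cost. Choose a set $\Omega\subseteq[K-1]$ of size $k\ge1$ such that either
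\begin{enumerate}
\item[(a)] $\Omega$ lies within one level, or
\item[(b)] $k\le n^{1-\epsilon}$.
\end{enumerate}
The value of $k$ in \eqref{eq:lb} is attained in one of these two ways. We may assume that $\mathcal{H}\le nk\log n$, since otherwise we are done. Throughout, $n$ is large in terms of $\epsilon$ alone.

\paragraph{The Inputs:} Some inner link has entropy at most $2k\log n$, and we take it as $Z_0$. Put $m=2\lceil n^{\epsilon/3}\rceil$. Choose $W\ge n/(2m)$ disjoint \emph{windows}, each consisting of $m+1$ consecutive inner links other than $Z_0$. Denote the links of a window by $L_0,\ldots,L_m$. Its $j$th group lies between $L_{j-1}$ and $L_j$.

Draw independent labels $\theta_x$, $x\in\Omega$, uniformly from $[2m]$, and define the decreasing sets
\begin{align}
\cB_j=\{x\in\Omega:\theta_x>j\},\qquad j\in[m].
\end{align}
Independently, let $\mathcal{Y}$ be a uniform subset of $\Omega$ in case (a), and a uniform one-point subset of $\Omega$ in case (b). The $j$th group of \emph{every} window holds $\cB_j\cup\{K\}$, the leader holds $\mathcal{Y}\cup\{K\}$, and everyone else holds $[K]$. Write $\Theta=(\theta,\mathcal{Y})$. The points of $\mathcal{Y}$ share a value that is at most $f(K)$, so
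\begin{align}\label{eq:opt}
\mathcal{Y}\cap\cB_m\subseteq\cP^* .
\end{align}
Average Lemma~\ref{lem:markov} over $\Theta$. By Markov's inequality, at least half of the windows satisfy
\begin{align}\label{eq:good}
\sum_{i=1}^{m-1}I(L_{i+1};L_{0:i-1}|L_i,\Theta)\le\eta:=\frac{16mk\log n}{n}.
\end{align}
Fix such a window.

\paragraph{Step 1: The Window Learns Little.} By (P1), the law of $(L_i,L_{i+1})$ given $\Theta$ depends only on $\cB_{i+1}$. Hence, for $0\le i<j\le m$,
\begin{align}
I(L_{i+1};\Theta|L_{0:i},\cB_{1:j})\le I(L_{i+1};\Theta,L_{0:i-1}|L_i,\cB_{1:j})=I(L_{i+1};L_{0:i-1}|L_i,\Theta).
\end{align}
Also, $L_0$ is independent of $\Theta$ by (P2). Summing over $i$ gives
\begin{align}\label{eq:little}
I(L_{0:j};\Theta|\cB_{1:j})\le\eta .
\end{align}

\paragraph{Step 2: The Pair $(L_0,L_j)$ Nearly Determines $\cB_j$.} Consider assignments of sets containing $K$ to the first $j$ groups of the window. Call an assignment \emph{compatible} with $(L_0,L_j)$ if some values of the intermediate links make the $j$ corresponding factors in \eqref{eq:product} positive. Let $\hat{\cB}_j$ consist of the points of $\Omega$ that belong to every set of every compatible assignment. It is a function of $(L_0,L_j)$. The true assignment is compatible, so $\hat{\cB}_j\subseteq\cB_j$.

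We claim that $\mathcal{Y}\cap\cB_m\subseteq\hat{\cB}_j$. Otherwise, some compatible assignment excludes a point $x\in\mathcal{Y}\cap\cB_m$. Substitute this assignment, with suitable coins and intermediate links, and keep the rest of the execution. This is a possible execution on a valid input in which $x$ is infeasible. The leader's view is unchanged, so its output contains $x$ by \eqref{eq:opt}. This is a contradiction.

Thus, $\mathcal{D}=\cB_j\setminus\hat{\cB}_j$ is always disjoint from $\mathcal{Y}\cap\cB_m$. Given $\cB_{1:j}$, the points of $\cB_j$ belong to $\cB_m$ independently, each with probability at least $1/2$. A fixed set $D\subseteq\cB_j$ is therefore disjoint from $\mathcal{Y}\cap\cB_m$ with probability at most $(3/4)^{|D|}$ in case (a), and at most $1-|D|/(2k)$ in case (b).

A posterior that is supported on an event of prior probability $p$ has divergence at least $\log(1/p)$ from the prior. Since $\mathcal{D}$ is determined by $(L_{0:j},\cB_{1:j})$, inequality \eqref{eq:little} gives $\E|\mathcal{D}|\le3\eta$ in case (a), and $\E|\mathcal{D}|\le2k\eta$ in case (b). In both cases,
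\begin{align}
\frac{\E|\mathcal{D}|}{k}\le\delta:=48\,m\,n^{-\epsilon}\log n<\frac12 .
\end{align}
By subadditivity of entropy and concavity of $h$,
\begin{align}\label{eq:decode}
H(\cB_j|L_0,L_j)\le H(\mathcal{D})\le k\,h(\delta).
\end{align}

\paragraph{Step 3: Forgetting Uses Up Correlation.} Put $\psi_j=I(L_0;L_j|\cB_j)$, so that $0\le\psi_j\le H(L_j)$. Let $1\le j<m$. As in Step 1,
\begin{align}
I(L_{j+1};L_0|L_j,\cB_{j+1})\le I(L_{j+1};L_0,\Theta|L_j,\cB_{j+1})=I(L_{j+1};L_0|L_j,\Theta)\le\eta .
\end{align}
Therefore,
\begin{align}\label{eq:dp}
\psi_{j+1}\le I(L_0;L_j|\cB_{j+1})+\eta .
\end{align}
Write $T=(L_0,L_j)$. Each of $L_0$ and $L_j$ is independent of $\Theta$ by (P2), so
\begin{align}
\psi_j-I(L_0;L_j|\cB_{j+1})&=H(T|\cB_{j+1})-H(T|\cB_j)\\
&=I(T;\cB_j|\cB_{j+1})-I(T;\cB_{j+1}|\cB_j).\label{eq:diff}
\end{align}
By \eqref{eq:decode}, the first term in \eqref{eq:diff} is at least $H(\cB_j|\cB_{j+1})-kh(\delta)$. The sets $\cB_1,\cB_2,\ldots$ form a Markov chain, so the second term is at most $I(T;\cB_{j+1}|\cB_{1:j})$, which is at most $\eta$ by \eqref{eq:little}. Finally,
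\begin{align}
H(\cB_j|\cB_{j+1})=k\,\frac{j+1}{2m}\,h\Big(\frac1{j+1}\Big)\ge\frac{k}{2m}\log(j+1).
\end{align}
Combining these estimates with \eqref{eq:dp} yields
\begin{align}\label{eq:drop}
\psi_j-\psi_{j+1}\ge\frac{k}{2m}\log(j+1)-kh(\delta)-2\eta .
\end{align}

\paragraph{Communication Cost:} Both $m\,h(\delta)$ and $m\eta/k$ are $O(n^{-\epsilon/3}\log^2n)$, uniformly in $k$. For $j\in[m/2]$, summing \eqref{eq:drop} over the indices $j,\ldots,m-1$ gives
\begin{align}
H(L_j)\ge\psi_j\ge\frac k4\log\frac m2-k\cdot o(1)\ge\frac{\epsilon}{13}\,k\log n .
\end{align}
This holds for $m/2$ links in each of at least $W/2$ windows, and hence for at least $n/8$ links. Therefore, $\mathcal{H}\ge\frac{\epsilon}{104}nk\log n$, which proves Theorem~\ref{thm:single}. \qed

\begin{remark}\label{rem:var}
The proof bounds the entropies of the transcripts, and it is unchanged for countable alphabets with finite entropy. Hence, \eqref{eq:lb} also bounds the expected cost of $t$-private variable-length schemes whose link transcripts are self-delimiting. It also applies to the replicated ring if the databases of one agent may collude, since they can then be treated as a single node.
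\end{remark}

\section{The Case of a Public Solution}\label{sec:public}
As in \cite{MU}, we search the levels from best to worst. We replace almost all exact tests by cheap one-sided tests, whose outcomes can safely be announced.

\subsection{Scheme Preliminaries}
For a public set $I\subseteq[K]$, say that $E_i$ \emph{objects} if $I\not\subseteq\cP_i$. We use two primitives. After each, the leader floods the resulting bit over the sparse subgraph.

\paragraph{Test($I$):} Apply Lemma~\ref{lem:sum} in $\mathbb{Z}_{N+1}$ to decide whether the number of objections is zero. This decides whether $I\subseteq\cP$, and costs $O_t(N\log N)$ bits.

\paragraph{Trial($I$):} Apply Lemma~\ref{lem:sum} in $\mathbb{Z}_{t+1}\times\mathbb{Z}_2$. An objecting agent contributes $(1,\xi_i)$, where $\xi_i$ is a fresh uniform bit. Every other agent contributes $(0,0)$. On the sum $(c,\xi)$, the function $g$ returns $\xi$ if $c=0$, and a fresh uniform bit otherwise. This costs $O_t(N)$ bits.

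\medskip
Random parities are a standard way to compute an OR; see, e.g., \cite{BT}. On their own, they let a sole objector recognize its contribution. The counter modulo $t+1$ removes this leak.

\begin{lemma}\label{lem:trial}
If $I\subseteq\cP$, then Trial($I$) returns $0$. Otherwise, it returns a uniform bit that is independent of the past and of the contributions of any $t$ agents.
\end{lemma}

\begin{proof}
The first claim is immediate. If the number of objections is not a multiple of $t+1$, then $g$ returns a fresh bit. If it is a positive multiple, then some objector lies outside the $t$ given agents, and its bit $\xi_i$ masks the output.
\end{proof}

\subsection{Scheme Description}
Initially, all points are \emph{alive}. A point is removed only when a trial on that point alone returns $1$. Hence, points of $\cP$ are never removed. The following recursive procedure, in the style of noisy search \cite{FRPU}, acts on a list of $2^b$ slots, each of which is empty or holds one point.

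\paragraph{Sift:} If $b=0$ and the slot holds an alive point, run five trials on it, and remove it if any of them returns $1$. If $b\ge1$, sift the two halves of the list, and then run three trials on the set of its alive points. If any of these returns $1$, start again on the same list. Otherwise, return.

\paragraph{Main Algorithm:} Take the levels from best to worst, and pad each one to a power of two. On the current level, repeat the following steps.
\begin{enumerate}
\item Sift the level. If no point of it is alive, move to the next level.
\item Let $I$ be the set of its alive points. Run up to $\lceil\log N\rceil$ trials on $I$, and return to Step~1 as soon as one of them gives $1$.
\item Run Test($I$). If $I\subseteq\cP$, output $I$ and stop. Otherwise, return to Step~1.
\end{enumerate}
A level is abandoned only if it contains no point of $\cP$. On stopping, $I$ is exactly the part of $\cP$ in the current level. Thus, the output is always $\cP^*$.

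\paragraph{Proof of Privacy:} Every queried set is determined by the bits announced earlier. It consists of points whose value is at most the optimal value, and among such points $\cP$ and $\cP^*$ coincide. By Lemma~\ref{lem:trial}, a simulator that knows $\cP^*$ and the coalition's sets can generate the coalition's contributions and each announced bit with the correct joint law. Lemma~\ref{lem:sum} supplies the rest of the view.

\paragraph{Communication Cost:} Let $e_b$ be the probability that Sift returns while an infeasible point of its list is still alive, and let $s_b$ be its expected number of trials. Both are maximized over all starting states. Then $e_0\le1/32$ and $s_0\le5$. After the two halves are sifted, an infeasible point remains with probability at most $2e_{b-1}$. Only then can the procedure restart, and in that event it returns instead with probability $1/8$. Hence,
\begin{align}
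e_b\le\frac{e_{b-1}/4}{1-2e_{b-1}}\le\frac{e_{b-1}}2,\qquad s_b\le\frac{2s_{b-1}+3}{1-2e_{b-1}} .
\end{align}
The $e_b$ decay geometrically, so $s_b=O(2^b)$.

An iteration of the main algorithm is repeated with probability at most $1/32$. Therefore, sifting all visited levels takes $O(\rho)$ expected trials. When $I\not\subseteq\cP$, Step~2 takes at most two expected trials, and Step~3 is reached with probability at most $1/N$. The case $I\subseteq\cP$ occurs once and costs $O_t(N\log N)$ bits. The total is $O_t(N(\rho+\log N))$, which proves Theorem~\ref{thm:public}. \qed

\section{Conclusion}\label{sec:conc}
We proved converses for zero-error, perfectly private optimization on a ring. For a fixed alphabet and a long ring, one database per agent requires order $K\log N$ bits per hop, and two non-colluding databases bring this down to at most $2K$. On the one-directional ring, no number of databases brings it below $2(K-1)$. The logarithmic bound holds for alphabets of any size when the objective takes a bounded number of values. If the solution may be disclosed to all agents, the expected cost falls to $O_t(N(K+\log N))$ on every $(t+1)$-connected network with $N>2t$.

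Several cases are not settled. The converse in Theorem~\ref{thm:rep} does not determine the constant when $K$ is large compared with $N$, and it does not cover two-way lanes or variable message lengths. Theorem~\ref{thm:single} does not determine the leading constant. It also leaves a gap when $K$ is comparable to $N$ or larger and all levels are small, for instance when $f$ is injective. Finally, both converses use zero error in their cut-and-paste steps, and we make no claim about schemes with a small error probability.

\end{document}
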